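# A Short Coupling Proof of Finite-Sample Coverage for Aggregated Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Qian, Yin and Wang (2026) proved a finite-sample coverage guarantee for bootstrap confidence bounds on all subset sums in a downward-closed family of independent tests. Their proof uses seven lemmas, Nazarov's anti-concentration inequality, and the Dvoretzky–Kiefer–Wolfowitz inequality. We give a short, self-contained proof that needs neither inequality. It builds one additional Gaussian draw which, outside a small exceptional event, exceeds a reference bootstrap quantile whenever coverage fails. The construction is one round of rejection sampling in each coordinate. We recover the full theorem with the explicit constant 15 and without its bootstrap-size term.

## 1. Introduction

In subgroup experiments, meta-analyses and benchmark studies, an analyst often inspects many independent estimates and then reports the total effect over a promising subset. The SubsetMaxT procedure of Xu et al. (2026) accounts for this selection by simulating the largest normalized subset sum over a family $\mathcal A$. Their main statistical result, Theorem 5.1 of that paper, shows that a relative error $\delta$ in the estimated variances costs only about $\delta\log|\mathcal A|$ in coverage.

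This paper gives an elementary proof of that theorem. The difficulty is that estimating the variances can inflate the observed maximum, relative to the critical value, by a factor $\rho=1+O(\delta)$. One must show that this inflation rarely matters. The original proof bounds the density of a Gaussian maximum, and then bounds the expected width of a random window below the bootstrap quantile.

We instead absorb the factor $\rho$ into the Gaussian vector. Given a standard normal vector $Z$, multiply most of its coordinates by $\rho$ and redraw the others. With the right selection rule, the result is again exactly standard normal. The maximum grows by at least the factor $\rho$ unless a coordinate of the maximizing subset is redrawn. This is unlikely, because a downward-closed family contains no set larger than $\log_2(|\mathcal A|+1)$.

**Contributions.** We (i) construct a coupling that replaces both the anti-concentration step and the analysis of the bootstrap quantile; (ii) deduce the coverage theorem using only union bounds, Jensen's inequality and exchangeability; and (iii) obtain an explicit error term that depends on neither the bootstrap size nor the level.

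## 2. Related Work

The only earlier proof of the theorem that we know is in Appendix E of Xu et al. (2026). We keep two of its ideas and prove both here. One is the comparison of estimated and true variances through sign screening (their Proposition 4.1 and Lemmas E.1–E.4). The other is the closing rank argument, which is classical for Monte Carlo tests (Dwass, 1957). Our coupling replaces their quantile estimate (Lemma E.6), their anti-concentration step (Lemma E.7), and the two external inequalities behind those lemmas. Their optimization results concern computing the maximum and play no role in the coverage proof.

Existing work on Gaussian maxima could shorten parts of the original argument. Nazarov's inequality has a proof through the Gaussian surface area of polyhedra (Nazarov, 2003; Chernozhukov et al., 2017), and the equal-variance case also follows from a formula for the density of the maximum (Chernozhukov et al., 2015). Chernozhukov & Koike (2026) give a proof by smoothing, integration by parts and two passages to the limit. Closest to our estimate is that of Vijaykumar (2026): the maximum of a centered Gaussian vector in dimension $p\ge3$ has density at most $4\log(p)/t$ at $t>0$. Integrating this bound would also remove the bootstrap-size term, but its proof refines Nazarov's surface-area argument, so citing it only relocates the work. These results cover far more general Gaussian maxima, whereas our argument uses downward closure and never examines the density of the maximum.

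Our ingredients have their own history. Rejection sampling is due to von Neumann (1951). The shifted quantile coupling that we use in place of the telescoping Lemma E.5 appears in del Barrio et al. (2018, Section 2.4). Controlling an event through a small set of coordinates that certifies it is familiar from Boolean formulas of bounded width (Boppana, 1997). Chatterjee (2019) and Bates & Chatterjee (2020) obtain anti-concentration by rescaling or randomly perturbing the inputs, and pay the total variation distance between the input laws. In our coupling the two input laws coincide, and we pay only for the maximizing subset. We have not seen this use of rejection sampling elsewhere.

## 3. Simultaneous Inference for Subset Sums

For $i=1,\dots,m$, let $\hat\theta_i$ estimate $\theta_i$, with estimated standard error $\hat\sigma_i$. The pairs $(\hat\theta_i,\hat\sigma_i)$ are independent across $i$, with arbitrary dependence within each pair. Write $\hat\Sigma=\operatorname{diag}(\hat\sigma_1^2,\dots,\hat\sigma_m^2)$ and

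$$
T(S;y,\hat\Sigma)=\frac{\sum_{i\in S}y_i}{\sqrt{\sum_{i\in S}\hat\sigma_i^2}},\qquad y\in\mathbb R^m .
$$

Let $\mathcal A$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$. We assume that it is *downward-closed*: it contains every nonempty subset of each of its members. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 3.1. Bootstrap Calibration

Fix $\alpha\in(0,1)$ and an integer $B\ge(1-\alpha)/\alpha$, so that $r:=\lceil(1-\alpha)(B+1)\rceil\le B$.

---

**Algorithm 1** SubsetMaxT (Xu et al., 2026)

1. Draw $\omega_1,\dots,\omega_B$ i.i.d. from $N(0,I_m)$, independently of the data.
2. For each $b$, set $T_b=\max\{0,\ \max_{S\in\mathcal A}T(S;\hat\Sigma^{1/2}\omega_b,\hat\Sigma)\}$.
3. Return $c_{\mathrm{maxT}}$, the $r$-th smallest of $T_1,\dots,T_B$.

---

The lower confidence bound for $\sum_{i\in S}\theta_i$ is $\sum_{i\in S}\hat\theta_i-c_{\mathrm{maxT}}(\sum_{i\in S}\hat\sigma_i^2)^{1/2}$. These bounds hold for all $S\in\mathcal A$ exactly when $\max_{S\in\mathcal A}T(S;\hat\theta-\theta,\hat\Sigma)\le c_{\mathrm{maxT}}$.

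## 4. Coupling the Subset Maximum

### 4.1. Reduction to Positive Parts

For weights $s\in(0,\infty)^m$ and $x\in\mathbb R^m$, let $x_i^+=\max(x_i,0)$ and define

$$
M_s(x):=\max_{S\in\mathcal A}\frac{\sum_{i\in S}s_ix_i^+}{\sqrt{\sum_{i\in S}s_i^2}}
=\max\Bigg\{0,\ \max_{S\in\mathcal A}\frac{\sum_{i\in S}s_ix_i}{\sqrt{\sum_{i\in S}s_i^2}}\Bigg\}. \tag{1}
$$

In the second equality, "$\ge$" is clear. For "$\le$", take any $S$ whose term on the left is positive and delete its indices with $x_i\le0$. The remaining set lies in $\mathcal A$ and has the same numerator and no larger denominator.

The first expression shows that $M_s$ is nondecreasing in each $x_i$. The second shows that $T_b=M_{\hat\sigma}(\omega_b)$.

### 4.2. Dilation by Rejection Sampling

**Proposition 4.1** (Dilation coupling). *Fix $s\in(0,\infty)^m$ and $\rho\ge1$, and let $Z\sim N(0,I_m)$. From $Z$ and independent auxiliary randomness one can construct $W\sim N(0,I_m)$ such that*

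$$
\mathbb P\big(\rho M_s(Z)>M_s(W)\big)\le3(\rho^2-1)\log(|\mathcal A|+1).
$$

Appendix A contains the proof. The construction sets $W_i=\rho Z_i$ with probability $\phi(\rho Z_i)/\phi(Z_i)$ and redraws the coordinate otherwise. Many coordinates may be redrawn when $m$ is large, but only those in the maximizing subset matter.

## 5. Finite-Sample Coverage Guarantees

**Theorem 5.1** (Coverage error). *Suppose that $\sigma_i^2:=\operatorname{Var}(\hat\theta_i)\in(0,\infty)$ and $\hat\sigma_i\in(0,\infty)$ almost surely for each $i$. Put*

$$
\Delta_i=\sup_{x\in\mathbb R}\bigg|\mathbb P\bigg(\frac{\hat\theta_i-\theta_i}{\hat\sigma_i}\le x\bigg)-\Phi(x)\bigg|,
\qquad
\eta(\delta)=\mathbb P\bigg(\max_i\bigg|\frac{\hat\sigma_i^2}{\sigma_i^2}-1\bigg|\ge\delta\bigg).
$$

*Then, for all $\theta\in\mathbb R^m$, $\alpha\in(0,1)$ and $B\ge(1-\alpha)/\alpha$,*

$$
\mathbb P\Big(\max_{S\in\mathcal A}T(S;\hat\theta-\theta,\hat\Sigma)\le c_{\mathrm{maxT}}\Big)\ge1-\alpha-\mathcal E,
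$$

*where*

$$
\mathcal E=\sum_{i=1}^m\Delta_i+\inf_{\delta\in(0,1)}\Big[\eta(\delta)+15\,\delta\log(|\mathcal A|+1)\Big].
$$

The theorem of Xu et al. (2026) is this statement for $\alpha<1/2$, with the last term in the brackets replaced by

$$
C\delta\Big(\log(|\mathcal A|/\alpha)+e^{-B\alpha^2/2}\sqrt{\log(B)\log|\mathcal A|}\Big)
$$

for an unspecified universal constant $C$. In that range $|\mathcal A|+1\le|\mathcal A|/\alpha$, so Theorem 5.1 implies their result in full, with $C=15$.

The proof, in Appendix B, follows one chain of inequalities. Let $X$ be the vector of studentized errors, and let $c$ be the critical value computed with the true variances. If coverage fails, then outside three exceptional events

$$
c<\rho M_\sigma(X)\le\rho M_\sigma(Z)\le M_\sigma(W).
$$

The three exceptional events give the three terms of $\mathcal E$. The vector $W$ is exchangeable with the bootstrap draws, so $M_\sigma(W)>c$ has probability at most $\alpha$.

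The rate in Corollary 5.2 of Xu et al. (2026) simplifies accordingly.

**Corollary 5.2.** *Let test $i$ use $n_i$ observations, and let $n=\min_in_i\ge2$. Suppose that $\Delta_i\le C_{\mathrm{BE}}/\sqrt{n_i}$ and $\mathbb P(|\hat\sigma_i^2/\sigma_i^2-1|\ge\delta)\le2e^{-c_0n_i\delta^2}$ for all $i$ and $\delta\in(0,1)$. If $c_0n>\log(mn)$, then*

$$
\mathcal E\le\sum_{i=1}^m\frac{C_{\mathrm{BE}}}{\sqrt{n_i}}+\frac2n+15\log(|\mathcal A|+1)\sqrt{\frac{\log(mn)}{c_0n}} .
$$

See Appendix C for the proof.

## Impact Statement

This work makes an existing statistical guarantee easier to verify. The procedure is unchanged, and the guarantee still requires independent tests.

## A. Proof of Proposition 4.1

*Proof.* Put $\kappa=(\rho^2-1)/2$. Given $Z$, *accept* each index $i$ independently with probability $e^{-\kappa Z_i^2}$. Set $W_i=\rho Z_i$ if $i$ is accepted, and let $W_i$ be a fresh standard normal variable otherwise. Since $e^{-\kappa z^2}\phi(z)=\phi(\rho z)$,

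$$
\mathbb P(i\text{ accepted},\ W_i\le t)=\int_{-\infty}^{t/\rho}\phi(\rho z)\,dz=\frac{\Phi(t)}{\rho}.
$$

Thus $W_i$ is standard normal given acceptance, as it is given rejection. The coordinates are built independently, so $W\sim N(0,I_m)$.

Given $Z$, fix a set $S^*$ attaining the first maximum in (1) at $x=Z$. If every index of $S^*$ is accepted, then $M_s(W)\ge\rho M_s(Z)$. Hence

$$
\mathbb P\big(\rho M_s(Z)>M_s(W)\mid Z\big)\le1-e^{-\kappa\sum_{i\in S^*}Z_i^2}\le\kappa R,
\qquad R:=\max_{S\in\mathcal A}\sum_{i\in S}Z_i^2 .
$$

Downward closure gives $2^{|S|}\le|\mathcal A|+1$ for every $S\in\mathcal A$. By Jensen's inequality and $\mathbb Ee^{Z_i^2/4}=\sqrt2$,

$$
e^{\mathbb E[R]/4}\le\mathbb Ee^{R/4}\le\sum_{S\in\mathcal A}2^{|S|/2}\le(|\mathcal A|+1)^{3/2}.
$$

So $\mathbb E[R]\le6\log(|\mathcal A|+1)$, and averaging over $Z$ proves the claim. $\square$

## B. Proof of Theorem 5.1

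*Proof.* Let $X_i=(\hat\theta_i-\theta_i)/\hat\sigma_i$, with distribution function $F_i$. By (1) and $c_{\mathrm{maxT}}\ge0$, coverage fails exactly when $M_{\hat\sigma}(X)>c_{\mathrm{maxT}}$. It suffices to prove the bound for each fixed $\delta\in(0,1/10]$, since for larger $\delta$ the error term exceeds $1.5\log2>1$. Put

$$
\rho=\frac{1+\delta}{1-\delta},\qquad\text{so that}\qquad\rho^2-1=\frac{4\delta}{(1-\delta)^2}\le5\delta .
$$

Write $M=M_\sigma$, and let $c$ be the $r$-th smallest of $M(\omega_1),\dots,M(\omega_B)$.

*Passing to the true variances.* Outside an event of probability $\eta(\delta)$, every ratio $\hat\sigma_i/\sigma_i$ lies between $\sqrt{1-\delta}$ and $\sqrt{1+\delta}$. Comparing numerators and denominators in the first expression of (1) then gives

$$
\rho^{-1/2}M(x)\le M_{\hat\sigma}(x)\le\rho^{1/2}M(x)\qquad\text{for all }x .
$$

In particular, $c_{\mathrm{maxT}}\ge\rho^{-1/2}c$ and $M_{\hat\sigma}(X)\le\rho^{1/2}M(X)$. Therefore

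$$
\mathbb P(\text{coverage fails})\le\eta(\delta)+\mathbb P\big(\rho M(X)>c\big). \tag{2}
$$

*Coupling.* The variables $X_1,\dots,X_m,c$ are independent. To evaluate the last probability in (2), we may therefore take i.i.d. uniform variables $U_i$ on $(0,1)$, independent of the $\omega_b$, and set

$$
X_i=\inf\{x:F_i(x)\ge U_i\},\qquad Z_i=\Phi^{-1}\big((U_i+\Delta_i)\bmod1\big).
$$

Then $Z\sim N(0,I_m)$. If $U_i<1-\Delta_i$, then $F_i(Z_i)\ge\Phi(Z_i)-\Delta_i=U_i$, so $X_i\le Z_i$. Since $M$ is nondecreasing, $\mathbb P(M(X)>M(Z))\le\sum_i\Delta_i$. Construct $W$ from $Z$ by Proposition 4.1 with $s=\sigma$, independently of the $\omega_b$. Then

$$
\begin{aligned}
\mathbb P\big(\rho M(X)>c\big)
&\le\mathbb P\big(M(X)>M(Z)\big)+\mathbb P\big(\rho M(Z)>M(W)\big)+\mathbb P\big(M(W)>c\big)\\
&\le\sum_{i=1}^m\Delta_i+15\,\delta\log(|\mathcal A|+1)+\mathbb P\big(M(W)>c\big).
\end{aligned}\tag{3}
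$$

*Ranks.* The $B+1$ variables $M(W),M(\omega_1),\dots,M(\omega_B)$ are i.i.d., and $M(W)>c$ means that the first strictly exceeds at least $r$ of the others. In any list of $B+1$ numbers, at most $B+1-r$ entries have this property. By symmetry,

$$
\mathbb P\big(M(W)>c\big)\le\frac{B+1-r}{B+1}\le\alpha .
$$

Together with (2) and (3), this proves the theorem. $\square$

## C. Proof of Corollary 5.2

*Proof.* Take $\delta=\sqrt{\log(mn)/(c_0n)}\in(0,1)$ in Theorem 5.1. A union bound gives $\eta(\delta)\le2me^{-c_0n\delta^2}=2/n$, and the assumed bounds on $\Delta_i$ give the first term. $\square$
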